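# Exact Optimization via Substitutions and Products of AM/GM Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm `optsage` of Magron, Seidler and de Wolff bounds a polynomial $g(\mathbf y)$ from below by substituting $\mathbf y=\exp\mathbf x-\exp(-\mathbf x)$ and computing a decomposition into a sum of AM/GM exponentials (SAGE). Any surjective signomial map could be used instead. We ask what the best such map can certify, and allow products of $k$ AM/GM exponentials as summands.

For $n$-variate polynomials of degree $d$ with positive definite leading form, we prove that these certificates always approach the minimum if and only if $k\ge n$ or $d=2$. For $k=n$ we construct exact rational certificates whose size, for fixed $g$, is polynomial in the inverse accuracy. For $k<n$ the obstruction is a maximum principle. In particular, a SAGE signomial in two or more variables is, on any bounded open set, at most $16$ times its maximum on the boundary.

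## 1. Introduction

This paper concerns the role of coordinates in certifying lower bounds of polynomials by the inequality of arithmetic and geometric means.

Two families of certificates rest on this inequality: *sums of nonnegative circuit polynomials* (SONC) [IdW16] and *sums of AM/GM exponentials* (SAGE) [CS16]. They certify the same polynomials [MCW18, Wan18], and the size of the associated convex program does not depend on the degree. Exact rational certificates are computed in [MSdW19] and [MW20].

A SAGE certificate applies to an exponential sum, so a polynomial must first be converted into one. The change of variables $\mathbf y=\exp\mathbf x$ reaches only one orthant. Murray, Chandrasekaran and Wierman deal with this by changing the signs of coefficients [MCW18]. The algorithm `optsage` [MSdW19, §3.2] instead composes with the surjective map $\exp\mathbf x-\exp(-\mathbf x)$. Its correctness uses nothing about this map beyond surjectivity. Yet the choice matters, since even affine maps do not preserve SONC polynomials [DKdW18, Corollary 3.2]. This leads to a question that we have not found in the literature:

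> *Can a suitable substitution bring the SAGE bound of a polynomial arbitrarily close to its minimum? If not, what has to be added?*

The known convergence results keep the coordinates fixed. They work on compact sets and use multipliers or products of constraints, of growing order [DIdW17, WJYP20, DM21]. The known limitations also refer to fixed coordinates. They include restrictions on real zeros [Dre19] and Averkov's theorem that SONC polynomials do not uniformly approximate all nonnegative polynomials on compact sets with interior points [Ave21].

For sums of squares, Powers and Reznick study the substitutions $y_i=x_i^r$. These turn every agiform into a sum of squares, but never the Horn form [PR19].

**Contributions.** Let $\mathcal C_k$ be the cone of sums of products of $k$ AM/GM exponentials, so that $\mathcal C_1$ is the SAGE cone.

In Section 3, we construct substitutions $\phi_N:\mathbb R^n\to\mathbb R^n$ such that $g\circ\phi_N-C_N\in\mathcal C_n$ and $C_N=\min g-O(1/N)$, for any given $g$ with positive definite leading form (Theorem 3.4). No multiplier is used, and the number of factors depends on neither the degree nor the accuracy. In particular, every strictly positive univariate polynomial becomes SAGE after an increasing bijection of the real line.

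In Section 4, we prove a maximum principle for $\mathcal C_k$ in more than $k$ variables, with a constant depending only on $k$ (Theorems 4.3 and 4.5). It passes through substitutions and shows that $n-1$ factors do not suffice (Theorem 4.6). For instance, no substitution gives $(y_1^2+y_2^2-1)^2$ a SAGE bound above $-1/15$.

In Section 5, we compare substitutions on examples.

## 2. Preliminaries

Vectors are written in bold. For a polynomial $g=\sum g_{\boldsymbol\alpha}\mathbf y^{\boldsymbol\alpha}$, we denote by $g_{(a)}$ its homogeneous part of degree $a$. For even $d\ge2$, let $\mathcal P_{n,d}$ be the set of real $n$-variate polynomials of degree $d$ such that $g_{(d)}$ is positive definite. Such a polynomial tends to $+\infty$ at infinity and has a minimum $g^*$. Every interior point of the cone of nonnegative polynomials of degree at most $d$ lies in $\mathcal P_{n,d}$.

We use two classical theorems.

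- **Poincaré–Miranda** [Mir40]. A continuous map $F:[-L,L]^n\to\mathbb R^n$ has a zero if $\pm F_i\ge0$ on the facets $x_i=\pm L$ for all $i$.
- **Borsuk–Ulam** [Dei85, §4]. If $V=-V$ is a bounded open neighborhood of $\mathbf 0$ in $\mathbb R^2$, then every odd continuous function $\partial V\to\mathbb R$ has a zero.

### 2.1. SAGE Signomials and Substitutions

A *signomial* on $\mathbb R^m$ is a finite sum $\sum c_{\boldsymbol\alpha}\exp(\boldsymbol\alpha\cdot\mathbf x)$ with real coefficients and exponents. A nonconstant univariate signomial is unbounded on $\mathbb R$. An *AM/GM exponential* (AGE) is a nonnegative signomial with at most one negative coefficient.

**Lemma 2.1** ([CS16, Lemma 2.2]). *Let $c_j>0$ for all $j$. The signomial $\sum_jc_j\exp(\boldsymbol\alpha_j\cdot\mathbf x)+b\exp(\boldsymbol\beta\cdot\mathbf x)$ is nonnegative if and only if there are $\nu_j\ge0$ with*
$$\sum_j\nu_j(\boldsymbol\alpha_j-\boldsymbol\beta)=\mathbf 0\qquad\text{and}\qquad\sum_j\nu_j\log\frac{\nu_j}{ec_j}\le b .$$

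We write $\mathcal C_k$ for the set of finite sums of products of $k$ AGEs. Since $1$ is an AGE, $\mathcal C_k\subseteq\mathcal C_{k+1}$. Composition with an affine map in $\mathbf x$ preserves $\mathcal C_k$.

A *substitution* is a surjective map $\phi:\mathbb R^m\to\mathbb R^n$ whose coordinates are signomials. The number $m$ is arbitrary. We study
$$g^{[k]}:=\sup\{C\in\mathbb R:\ g\circ\phi-C\in\mathcal C_k\text{ for some substitution }\phi\}\ \le\ g^*.$$

### 2.2. An Integral Representation

A *$k$-atom* is a function $\ell_1(\mathbf x)^2\cdots\ell_k(\mathbf x)^2\exp(\boldsymbol\beta\cdot\mathbf x)$, where the $\ell_i$ are affine and may be constant. The next lemma is Pólya's proof of the AM/GM inequality from $e^s\ge1+s$, with the remainder kept.

**Lemma 2.2.** *Every $f\in\mathcal C_k$ can be written as $f(\mathbf x)=\int u(\mathbf x)\,d\mu(u)$, where $\mu$ is a finite positive measure on a compact set of parameters of $k$-atoms.*

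*Proof.* By Fubini's theorem, it suffices to treat one AGE $f$, written as in Lemma 2.1. For $\nu_j>0$, put $\ell_j=(\boldsymbol\alpha_j-\boldsymbol\beta)\cdot\mathbf x+\log(c_j/\nu_j)$. Then
$$\sum_{\nu_j>0}\nu_j(e^{\ell_j}-1-\ell_j)=\sum_{\nu_j>0}c_j\exp((\boldsymbol\alpha_j-\boldsymbol\beta)\cdot\mathbf x)+\sum_j\nu_j\log\frac{\nu_j}{ec_j}.$$
So $f$ equals $\exp(\boldsymbol\beta\cdot\mathbf x)$ times the left-hand side, plus exponentials with nonnegative coefficients. The latter are atoms, and $e^\ell-1-\ell=\int_0^1(1-s)\,\ell^2e^{s\ell}\,ds$. ∎

## 3. Exact Optimization via Substitution

In this section, we show that $n$ factors suffice. The certificates are built from monomials $z^p$ in $z=e^x$ and from trinomials
$$z^p-z^{p'}+\lambda z^{p''},\qquad p'\text{ strictly between }p\text{ and }p'',\qquad\lambda\ge\lambda_0:=\frac{p'-p}{p''-p},$$
with integer exponents and rational $\lambda$. We call these monomials and trinomials *elementary*. They are AGEs, because $z^{p'}\le(1-\lambda_0)z^p+\lambda_0z^{p''}$. Let $\mathcal T$ be the set of their nonnegative rational combinations.

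### 3.1. The Substitution

Given $g\in\mathcal P_{n,d}$, choose an integer $R\ge1$ so large that
$$\gamma:=\min_{\|\mathbf y\|_\infty=R}\Big(g_{(d)}(\mathbf y)-\sum_{a=1}^{d-1}|g_{(a)}(\mathbf y)|\Big)>0. \tag{1}$$
The substitution depends on $g$ only through $n$, $d$ and $R$. For an integer $N\ge1$, put $J=2RN$, $D=d(d+1)^J$ and $E=2N^2D$. Define
$$w_0=1+\frac1{Nz},\qquad\varphi_j=-Rw_0+\frac1N\sum_{i=1}^jz^{(d+1)^i}\quad(0\le j\le J),$$
$$w=w_0+z^E,\qquad\varphi=\varphi_J+Rz^E,$$
and
$$\phi_N(\mathbf x)_i=\varphi(e^{x_i})\prod_{j\ne i}w(e^{x_j}),\qquad i=1,\dots,n.$$

As $z$ approaches $1$ from below, the powers in $\varphi_J$ rise from $0$ to $1$ one after another. So $\varphi_J$ climbs from about $-R$ to about $R$ in steps of $1/N$. The terms in $z^{-1}$ and $z^E$ then carry the boundary of the cube $[-R,R]^n$ to infinity.

**Lemma 3.1.** *The map $\phi_N$ is a substitution. For $n=1$, it is an increasing bijection.*

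*Proof.* The function $\varphi(e^x)$ increases strictly from $-\infty$ to $+\infty$, and $w\ge1$. For any $\mathbf y$, the Poincaré–Miranda theorem therefore applies to $\phi_N-\mathbf y$ on a large cube. ∎

Let $I=\{(a,b)\in\mathbb Z^2:0\le b\le a\le d\}$ and $\mathbf P(z)=(w^{a-b}\varphi^b)_{(a,b)\in I}$. For $C\in\mathbb R$, define a multilinear form on $(\mathbb R^I)^n$ by
$$G_C(\mathbf c_1,\dots,\mathbf c_n)=\sum_{\boldsymbol\alpha}(g-C)_{\boldsymbol\alpha}\prod_{i=1}^n(\mathbf c_i)_{|\boldsymbol\alpha|,\alpha_i}.$$
By the definition of $\phi_N$,
$$g\circ\phi_N-C=G_C\big(\mathbf P(e^{x_1}),\dots,\mathbf P(e^{x_n})\big). \tag{2}$$

A *model vector* is a vector
$$\boldsymbol\rho(r,y)=\Big(\tbinom ar y^b\Big)_{(a,b)\in I},$$
where either $r=0$ and $|y|\le R$, or $1\le r\le d$ and $y=\pm R$.

**Lemma 3.2.** *There is $K=K(d,R)$ with the following property. For every $N$, one can construct a finite decomposition $\mathbf P=\sum_\iota\mathbf c_\iota u_\iota$, where $u_\iota\in\mathcal T$ and each $\mathbf c_\iota\in\mathbb Q^I$ is within distance $K/N$ of a model vector. For fixed $d$ and $R$, it involves $O(N^d)$ elementary AGEs and numbers of bit size $O(N)$.*

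The proof is given in Appendix A.1. It combines summation by parts, as in the Jensen–Steffensen inequality [Ste19], with the absorption of errors by a term of high degree, as in [LN07].

### 3.2. Algorithm `subsage` and its Convergence

**Algorithm 3.3** (`subsage`).

*Input:* $g\in\mathcal P_{n,d}$, an integer $R$ satisfying (1), and $N\ge1$.

*Output:* a lower bound $C_N$ of $g$ with a certificate, or "fail".

1. Compute the decomposition $\mathbf P=\sum_\iota\mathbf c_\iota u_\iota$ of Lemma 3.2.
2. Find the largest $C$ such that $G_C(\mathbf c_{\iota_1},\dots,\mathbf c_{\iota_n})\ge0$ for all $\iota_1,\dots,\iota_n$. If there is none, return "fail".
3. Return $C_N=C$ and the identity
$$g\circ\phi_N-C=\sum_{\iota_1,\dots,\iota_n}G_C(\mathbf c_{\iota_1},\dots,\mathbf c_{\iota_n})\;u_{\iota_1}(e^{x_1})\cdots u_{\iota_n}(e^{x_n}). \tag{3}$$

Identity (3) holds for every $C$, by (2) and multilinearity. Step 2 is a system of linear inequalities in the single unknown $C$. By (3) and Lemma 3.1, each solution satisfies $g\circ\phi_N-C\in\mathcal C_n$ and $C\le g^*$. No numerical solver or rounding is involved.

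**Theorem 3.4.** *Let $g\in\mathcal P_{n,d}$. There is $L>0$ such that, for all sufficiently large $N$, Algorithm 3.3 succeeds and*
$$g^*-L/N\le C_N\le g^*.$$
*Hence $g^{[n]}=g^*$. If $g$ is rational, then (3) expands into $O(N^{dn})$ products of $n$ elementary AGEs, with rational coefficients and integer exponents of bit size $O(N)$. The constants depend on $g$ and $R$.*

*Proof.* The model vectors form a bounded set. On bounded sets, $G_C$ is Lipschitz, uniformly for $C\in[g^*-1,g^*]$. By Lemma 3.2, there is therefore an $L$, independent of $N$ and of such $C$, for which each coefficient in (3) is within $L/N$ of a number
$$G_C\big(\boldsymbol\rho(r_1,y_1),\dots,\boldsymbol\rho(r_n,y_n)\big)=\sum_{a=0}^d\binom a{r_1}\cdots\binom a{r_n}(g-C)_{(a)}(\mathbf y). \tag{4}$$
Let $N\ge\max\{L,L/\gamma\}$ and $C=g^*-L/N$.

If all $r_i$ vanish, then (4) equals $g(\mathbf y)-C\ge L/N$.

Otherwise $\|\mathbf y\|_\infty=R$, and the term $a=0$ vanishes. The weight $\prod_i\binom a{r_i}$ is nondecreasing in $a$ and is at least $1$ for $a=d$. By (1), the value (4) is at least $\gamma\ge L/N$.

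So this $C$ is feasible in Step 2. The size bounds follow from Lemma 3.2. ∎

**Corollary 3.5.** *For every $g\in\mathbb Q[y]$ that is strictly positive on $\mathbb R$, there is an increasing signomial bijection $\phi:\mathbb R\to\mathbb R$ such that $g\circ\phi$ has a rational SAGE decomposition.*

*Proof.* If $g$ is not constant, then $g\in\mathcal P_{1,d}$ and $g^*>0$. Take $N$ so large that $C_N\ge0$. ∎

## 4. Obstructions via a Maximum Principle

Substitutions can change the support, the degree and the number of variables arbitrarily. We therefore need a property of $\mathcal C_k$ that involves none of them.

For an open neighborhood $W$ of $\mathbf 0$, put
$$S(W)=\{\mathbf x:\ \text{the segment }[-\mathbf x,\mathbf x]\text{ lies in }\overline W\}.$$
This is a closed neighborhood of $\mathbf 0$. It is compact if $\overline W$ contains no line through $\mathbf 0$. Indeed, a limit direction of an unbounded sequence in $S(W)$ would span such a line.

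### 4.1. Products of $k$ Factors

**Lemma 4.1.** *For $k\ge1$ and $A>0$, there is $B=B(k,A)>0$ with the following property. If $u(s)=e^{bs}\prod_{i=1}^k(1+p_is)^2$ and $\int_{-1}^1u\le A$, then $|b|\le B$ and $|p_i|\le B$ for all $i$.*

*Proof.* After replacing $s$ by $-s$ if necessary, $b\ge0$. Put $q=\prod_i(1+p_is)$. Then $\int_0^1q^2\le A$. All norms on polynomials of degree at most $k$ are equivalent, so the coefficients of $q$ are bounded. This bounds the roots $-p_i$ of the monic polynomial $s^kq(1/s)$.

Since $q(0)=1$, equivalence of norms also gives $\int_{1/2}^1q^2\ge\delta_k$ for some $\delta_k>0$. Thus $\delta_ke^{b/2}\le A$. ∎

**Lemma 4.2.** *For every $k\ge1$, there is $\kappa_k>1$ with the following property. Let $f\in\mathcal C_k$ be defined on $\mathbb R^{k+1}$. Let $W$ be an open neighborhood of $\mathbf 0$ whose closure contains no line through $\mathbf 0$. If $f\le M$ on $W$ and $f\le M'$ on $\partial W$, then*
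$$f(\mathbf 0)\le\tfrac12(M+\kappa_kM').$$

*Proof.* Put $m=k+1$. Choose $m$ vectors in $S(W)$ whose determinant has the largest absolute value, as in Auerbach's lemma. After a linear change of coordinates, they are the unit vectors $\mathbf e_j$. Cramer's rule then gives $S(W)\subseteq[-1,1]^m$.

Let $B=B(k,4m)$ and $\Sigma=\{\boldsymbol\theta:\|\boldsymbol\theta\|_\infty=2\}$. Fix a finite set $\Theta\subset\Sigma$, depending only on $k$, such that each point of $\Sigma$ is within $\ell_\infty$-distance $1/(2mB)$ of $\Theta$. No $\boldsymbol\theta\in\Theta$ lies in $S(W)$. So each segment $[-\boldsymbol\theta,\boldsymbol\theta]$ contains a point $\mathbf x_{\boldsymbol\theta}\in\partial W$.

We claim that every $k$-atom $u$ satisfies
$$u(\mathbf 0)\le\frac1{4m}\sum_{j=1}^m\int_{-1}^1u(s\mathbf e_j)\,ds+4^ke^{2mB}\sum_{\boldsymbol\theta\in\Theta}u(\mathbf x_{\boldsymbol\theta}). \tag{5}$$
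This is trivial if $u(\mathbf 0)=0$. Otherwise, scale $u$ so that $u=\exp(\boldsymbol\beta\cdot\mathbf x)\prod_i(1+\mathbf p_i\cdot\mathbf x)^2$. If one of the integrals exceeds $4m$, then (5) holds. If none does, Lemma 4.1 bounds all entries of $\boldsymbol\beta$ and of the $\mathbf p_i$ by $B$.

Since $m>k$, some point of $\Sigma$ is orthogonal to $\mathbf p_1,\dots,\mathbf p_k$. A nearest $\boldsymbol\theta\in\Theta$ satisfies $|\mathbf p_i\cdot\boldsymbol\theta|\le1/2$ for all $i$. Hence $u(\mathbf x_{\boldsymbol\theta})\ge4^{-k}e^{-2mB}$, which proves (5).

By Lemma 2.2, inequality (5) holds for $f$. The segments $[-\mathbf e_j,\mathbf e_j]$ lie in $\overline W$, so the first term on the right is at most $M/2$. Take $\kappa_k=2\cdot4^ke^{2mB}|\Theta|$. ∎

**Theorem 4.3.**

1. *Let $f\in\mathcal C_k$ be defined on $\mathbb R^m$, where $m>k$. For every nonempty bounded open set $W$,*
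$$\sup_Wf\le\kappa_k\max_{\partial W}f.$$
2. *Let $n>k$, let $g:\mathbb R^n\to\mathbb R$ be continuous, and let $U\subset\mathbb R^n$ be bounded and open. Let $\phi:\mathbb R^m\to\mathbb R^n$ be a signomial map whose image has interior points. If $g\circ\phi\in\mathcal C_k$, then*
$$g(\mathbf y)\le\kappa_k\max_{\partial U}g\qquad\text{for all }\mathbf y\in U\cap\phi(\mathbb R^m).$$

*Proof.* (1) Put $M=\sup_Wf$ and $M'=\max_{\partial W}f$. For $\mathbf x_0\in W$, apply Lemma 4.2 on a $(k+1)$-dimensional affine subspace with origin $\mathbf x_0$. This gives $f(\mathbf x_0)\le\frac12(M+\kappa_kM')$. Taking the supremum over $\mathbf x_0$ yields $M\le\kappa_kM'$.

(2) Put $f=g\circ\phi$ and $W=\phi^{-1}(U)$, which we may assume nonempty. Then $M=\sup_Wf$ is finite, and $f\le M':=\max_{\partial U}g$ on $\partial W$.

By Sard's theorem, the differential of $\phi$ has rank $n$ somewhere. By analyticity, it has rank $n$ on a dense set. Let $\mathbf x_0\in W$ belong to this set. Choose a $(k+1)$-dimensional subspace $H$ on which the differential at $\mathbf x_0$ is injective.

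On each line through $\mathbf x_0$ in $\mathbf x_0+H$, some coordinate of $\phi$ is nonconstant and hence unbounded. So this line does not lie in $\overline W$. Lemma 4.2 gives $f(\mathbf x_0)\le\frac12(M+\kappa_kM')$. By density, $M\le\kappa_kM'$. ∎

### 4.2. An Explicit Constant for SAGE

For $k=1$, a different argument gives a small constant. It uses two inequalities between nearby values. The first comes from a linear functional with a log-convex symbol, a device also used in [Ave21].

**Lemma 4.4.** *Let $f$ be SAGE, and put $F(\mathbf h)=\frac12(f(\mathbf h)+f(-\mathbf h))$. For all $\mathbf h$ and all real $s$:*

1. $f(\mathbf 0)\le16F(\mathbf h)+\frac25\mathbf h^T\nabla^2f(\mathbf 0)\mathbf h$;
2. $F(s\mathbf h)\ge s^2\big(f(\mathbf 0)-F(\mathbf h)\big)-f(\mathbf 0)$.

The proof is given in Appendix A.2.

**Theorem 4.5.** *Let $f$ be a SAGE signomial on $\mathbb R^m$, where $m\ge2$. Let $W$ be an open set on which $f$ attains a maximum $M$. Assume that $W$ is bounded, or that $f$ is not a function of a single linear form. Then*
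$$M\le16\sup_{\partial W}f.$$

*Proof.* We have $W\ne\mathbb R^m$, since a signomial bounded on $\mathbb R^m$ is constant. Translate so that $\mathbf 0\in W$ and $f(\mathbf 0)=M$. Suppose that $f<M/16$ on $\partial W$. In particular, $M>0$.

*Step 1: if $\overline W$ contains the line $\mathbb R\boldsymbol\theta$, then $f$ is invariant under translations along it.*

On this line, $f$ is bounded and hence equal to $M$. The line therefore lies in $W$ and consists of local maxima. So the Laplacian satisfies $\Delta f\le0$ on it.

Write $f=\int u\,d\mu$ with $u=\ell^2\exp(\boldsymbol\beta\cdot\mathbf x)$, and put $u(s\boldsymbol\theta)=(c+ps)^2e^{bs}$. If $(c,p)\ne(0,0)$, then $u(s\boldsymbol\theta)+u(-s\boldsymbol\theta)\to\infty$ as $s\to\infty$, unless $p=b=0$. By Fatou's lemma, almost all of these atoms have $p=b=0$ and are invariant. Their contribution to $\Delta f(s\boldsymbol\theta)$ is thus constant.

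The atoms with $c=p=0$ contribute $\int2\|\nabla\ell\|^2e^{bs}\,d\mu$, which must then be bounded in $s$. By Fatou's lemma again, almost all of them have $\ell=0$ or $b=0$. They are invariant too.

*Step 2: reduction to a plane.*

If $f$ is not a function of one linear form, its directions of invariance form a subspace of codimension at least two. Choose a plane through $\mathbf 0$ that meets this subspace trivially. If $W$ is bounded, choose any plane through $\mathbf 0$. After restricting to this plane, we have $m=2$, and $S(W)$ is compact by Step 1.

*Step 3: the set $V=W\cap(-W)$ is bounded.*

On each ray from $\mathbf 0$, let $\mathbf h$ be the first point such that $\mathbf h$ or $-\mathbf h$ lies in $\partial W$. Then $\mathbf h\in S(W)$ and $F(\mathbf h)\le\frac{17}{32}M$. For $s\ge3$, Lemma 4.4(2) gives
$$F(s\mathbf h)\ge\big(\tfrac{15}{32}s^2-1\big)M>M.$$
Since $F\le M$ on $V$, we obtain $V\subseteq3S(W)$.

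*Step 4: a symmetric chord.*

By the Borsuk–Ulam theorem, some $\mathbf h\in\partial V$ satisfies $f(\mathbf h)=f(-\mathbf h)$. One of $\pm\mathbf h$ lies in $\partial W$, so $F(\mathbf h)<M/16$. As $\nabla^2f(\mathbf 0)$ is negative semidefinite, this contradicts Lemma 4.4(1). ∎

### 4.3. The Number of Factors

**Theorem 4.6.** *Let $n,k\ge1$ and let $d\ge2$ be even. Then $g^{[k]}=g^*$ for all $g\in\mathcal P_{n,d}$ if and only if $k\ge n$ or $d=2$.*

*More precisely, let $k<n$ and $g\in\mathcal P_{n,d}$. Let $U\subset\mathbb R^n$ be nonempty, bounded and open, and put $M=\max_{\overline U}g$ and $M'=\max_{\partial U}g$. Then*
$$g^{[k]}\le M'-\frac{M-M'}{\kappa-1}, \tag{6}$$
*where one may take $\kappa=\kappa_k$ in general and $\kappa=16$ for $k=1$.*

*Proof.* Let $k<n$, and let $f=g\circ\phi-C\in\mathcal C_k$ for a substitution $\phi$. Inequality (6) follows from
$$M-C\le\kappa(M'-C).$$
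For $\kappa=\kappa_k$, this is Theorem 4.3(2) applied to $g-C$.

Now let $k=1$ and $\kappa=16$. If $M=M'$, the inequality follows from $C\le M'$. Otherwise, $f$ attains its maximum $M-C$ on $W=\phi^{-1}(U)$. Suppose that $f$ were a function of one linear form. Since $g$ tends to $+\infty$ at infinity, $\phi$ would be bounded on each level set of that form, and hence constant there. Its image would be that of a smooth map $\mathbb R\to\mathbb R^n$, which is not surjective for $n\ge2$. So Theorem 4.5 applies, and (6) is proved.

For $k<n$ and $d\ge4$, take $g=(\|\mathbf y\|_2^2-1)^2+\delta\|\mathbf y\|_2^d$ with $0<\delta<1/\kappa$, and let $U$ be the unit ball. Then $M\ge1$ and $M'=\delta$, so
$$g^{[k]}\le\frac{\kappa\delta-1}{\kappa-1}<0\le g^*.$$

For $k\ge n$, equality holds by Theorem 3.4. For $d=2$, write $g=g^*+\|A(\mathbf y-\mathbf y_0)\|_2^2$ with $A$ invertible. The substitution $\phi=\mathbf y_0+A^{-1}(\exp\mathbf x-\exp(-\mathbf x))$ turns $g-g^*$ into the SAGE signomial $\sum_i(e^{x_i}-e^{-x_i})^2$. ∎

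The quantities $M$, $M'$ and $g^*$ depend continuously on $g\in\mathcal P_{n,d}$. So for $k<n$ and $d\ge4$, the failure occurs on a nonempty open set of polynomials.

## 5. Comparisons on Examples

**The substitution of `optsage` can lose even on a monomial square.** For $g=y^4$ and $z=e^x$,
$$(z-z^{-1})^4+2=(z^2-2)^2+(z^{-2}-2)^2,$$
so the SAGE bound is at least $-2$. To see that it equals $-2$, consider the functional $z^p\mapsto2^{|p|/2}$, which takes the value $-2$ on $(z-z^{-1})^4$. On an AGE whose negative term has exponent $p\ge0$, this functional is at least the value of the AGE at $z=\sqrt2$. For $p<0$, use $z=1/\sqrt2$. The functional is therefore nonnegative on the SAGE cone. By contrast, the bounds obtained from $\phi_N$ tend to $0$.

**Asymmetry is necessary.** Let $g=(y^2-1)^2$, and let $\phi:\mathbb R\to\mathbb R$ be any odd substitution, such as the one in `optsage`. Then $0$ is a local maximum of $g\circ\phi$, and $\phi(\pm h)=\pm1$ for some $h$. If $g\circ\phi-C$ is SAGE, Lemma 4.4(1) gives $1-C\le-16C$. Thus no odd substitution certifies more than $-1/15$, although $g^{[1]}=0$.

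**Several charts do not help.** For $g=(y_1^2+y_2^2-1)^2$, inequality (6) gives $g^{[1]}\le-1/15$, while $g^{[2]}=0$. One could try a separate SAGE certificate for each member of a family of signomial maps, for example one per orthant. Suppose that each image has interior points and that the union of the images is dense. Theorem 4.3(2) still limits the common bound to $-1/(\kappa_1-1)$.

**The maximum principle needs its hypotheses.** The AGE $\sigma(x)=e^x(1-e^x)^2$ vanishes at $0$, tends to $0$ at $-\infty$, and has maximum $4/27$ in between. The product $\sigma(x_1)\cdots\sigma(x_k)$ on $(-L,0)^k$, with $L\to\infty$, shows that Theorem 4.3(1) fails for $m=k$. The sum $\sigma(x_1)+\sigma(x_2)$ on $(-L,0)^2$ shows that $16$ cannot be replaced by a constant below $2$.

## 6. Conclusion and Outlook

We have determined when the choice of substitution can close the gap between AM/GM certificates and nonnegativity, for polynomials with positive definite leading form.

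1. In one variable, substitution alone makes SAGE bounds converge to the minimum.
2. In $n$ variables and degree at least four, products of $n$ AGEs are sufficient and, in general, necessary.
3. The obstruction depends only on the values of the polynomial on a region and on its boundary.

Several questions remain open. The best constant in Theorem 4.5 lies between $2$ and $16$, and we have not tried to optimize $\kappa_k$. We do not know how far the assumption on the leading form can be weakened. Finally, the degree of $\phi_N$ is exponential in $N$, and we have not implemented `subsage`. Substitutions of lower degree, adapted to the input, would be needed to judge the practical value of the approach.

## Appendix A

### A.1. Proof of Lemma 3.2

For a Laurent polynomial, or a vector of them, let $\|\cdot\|$ be the sum of the absolute values of all coefficients. This norm is submultiplicative. We have $\|w_0\|\le2$ and $\|\varphi_j\|\le4R$. Implied constants depend only on $d$ and $R$.

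Let $\mathbf P_r$ be the coefficient of $s^r$ in $\big((w_0+s)^{a-b}(\varphi_J+Rs)^b\big)_{(a,b)\in I}$. Then
$$\mathbf P=\sum_{r=0}^dz^{rE}\mathbf P_r .$$
Each $\mathbf P_r$ has norm $O(1)$ and exponents in $[-d,D]$. Since $w_0(1)=1+1/N$ and $\varphi_J(1)=R-R/N$,
$$\mathbf P_r(1)=\boldsymbol\rho(r,R)+O(1/N),\qquad\mathbf P_d=\boldsymbol\rho(d,R).$$

*The blocks $1\le r\le d-1$.* The terms $\mathbf P_r(1)z^{rE}$ have the required form. What is left of these blocks is
$$\mathbf Y=\sum_{r=1}^{d-1}z^{rE}\big(\mathbf P_r-\mathbf P_r(1)\big).$$
Let $K_1$ be an integer upper bound for $\sum_r\|\mathbf P_r\|$, independent of $N$. For each coordinate, both $Y_{ab}$ and $-Y_{ab}$ are nonnegative combinations of binomials $z^p-z^{p'}$, with total weight at most $K_1$. Here $\{p,p'\}=\{rE,rE+q\}$ and $0<|q|\le D$.

Put $p''=dE$ if $p'>p$, and $p''=0$ otherwise. Since $D/(E-D)\le N^{-2}$, the trinomial $z^p-z^{p'}+N^{-2}z^{p''}$ is elementary. Therefore
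$$u_{ab}^\pm:=\frac12\Big(\frac{K_1}N(1+z^{dE})\pm NY_{ab}\Big)\in\mathcal T.$$
Let $\boldsymbol\rho_0=\boldsymbol\rho(0,R)$ and $\boldsymbol\eta=|I|K_1\boldsymbol\rho_0/N$, and let $\mathbf e_{ab}$ be the unit vectors of $\mathbb R^I$. Then
$$\mathbf Y=\sum_{(a,b)\in I}\sum_\pm\Big(\boldsymbol\rho_0\pm\frac{\mathbf e_{ab}}N\Big)u_{ab}^\pm-\boldsymbol\eta-\boldsymbol\eta z^{dE}.$$
The double sum has the required form. The last two terms are absorbed below.

*Negative exponents of $\mathbf P_0$.* Put $\mathbf F_j=(w_0^{a-b}\varphi_j^b)_{(a,b)\in I}$, so that $\mathbf F_J=\mathbf P_0$ and
$$\mathbf F_0=\sum_{r=0}^d\boldsymbol\rho(r,-R)\,N^{-r}z^{-r}.$$
Expanding the products shows that:

- the exponents of $\mathbf F_j$ are at most $d(d+1)^j$;
- the exponents of $\mathbf P_0-\mathbf F_j$ are at least $(d+1)^{j+1}-(d-1)$;
- $\|\mathbf F_j-\mathbf F_{j-1}\|=O(1/N)$.

So the terms of $\mathbf P_0$ with negative exponent are exactly the terms of $\mathbf F_0$ with $r\ge1$. They have the required form. Remove them from $\mathbf P_0$, subtract $\boldsymbol\eta$, and call the result $\mathbf Q$. Then $\|\mathbf Q-\mathbf P_0\|=O(1/N)$.

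*Partial sums of $\mathbf Q$.* Write $\mathbf Q=\sum_{i=0}^t\mathbf Q_iz^{p_i}$ with $0\le p_0<\dots<p_t\le D$, and put $\mathbf S_i=\mathbf Q_0+\dots+\mathbf Q_i$. Given $i$, let $j\in\{1,\dots,J\}$ be minimal with $p_i\le d(d+1)^j$.

All exponents of $\mathbf F_{j-1}$ are at most $p_i$. For $j>1$ this follows from minimality, and for $j=1$ they are nonpositive. All exponents of $\mathbf P_0-\mathbf F_j$ exceed $p_i$. Consequently,
$$\mathbf S_i=\mathbf F_{j-1}(1)+O(1/N)=\boldsymbol\rho\Big(0,-R+\frac{j-1}N\Big)+O(1/N).$$

Put $\lambda_i=(p_{i+1}-p_i)/E$ and $\boldsymbol\eta'=\sum_{i<t}\lambda_i\mathbf S_i$. Summation by parts gives
$$\mathbf Q=\sum_{i<t}\mathbf S_i\big(z^{p_i}-z^{p_{i+1}}+\lambda_iz^{dE}\big)+\mathbf S_tz^{p_t}-\boldsymbol\eta'z^{dE}.$$
The trinomials are elementary because $dE-p_i\ge E$. Since $\sum_i\lambda_i\le D/E$, we have $\boldsymbol\eta'=O(N^{-2})$.

*The top term.* It remains to account for $(\boldsymbol\rho(d,R)-\boldsymbol\eta-\boldsymbol\eta')z^{dE}$, which has the required form.

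*Size.* The vector $\mathbf P$ has $O(N^d)$ terms, and each gives rise to $O(1)$ elementary AGEs. All coefficients above have absolute value $O(N)$ and denominators dividing $2N^{d+1}E$. All exponents lie in $[-d,dE]$, and $\log E=O(N)$. ∎

### A.2. Proof of Lemma 4.4

Both inequalities are linear in $f$. By Lemma 2.2, it suffices to consider an atom. Its restriction to the line $\mathbb R\mathbf h$ has the form $u(s)=(c+ps)^2e^{bs}$.

For (2), the AM/GM inequality gives $U(s):=\frac12(u(s)+u(-s))\ge|c^2-p^2s^2|$. Hence
$$s^2U(1)+U(s)\ge s^2(c^2-p^2)+(p^2s^2-c^2)=(s^2-1)u(0).$$

For (1), we must show that
$$\Lambda(u):=20\big(u(1)+u(-1)\big)+u''(0)-\tfrac52u(0)\ge0.$$
Put $v(b)=\Lambda(e^{bs})=40\cosh b+b^2-\frac52$, which is positive. Differentiating in $b$ gives $\Lambda(u)=c^2v+2cpv'+p^2v''$. It therefore suffices to show that $vv''-v'^2\ge0$. This function is even, and for $b\ge0$,
$$\begin{aligned}vv''-v'^2&=1595-2b^2+20e^b\big(b^2-4b-\tfrac12\big)+20e^{-b}\big(b^2+4b-\tfrac12\big)\\&\ge1585-2b^2+20e^b\big(b^2-4b-\tfrac12\big).\end{aligned}$$

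On $[0,\infty)$, the function $e^b(b^2-4b-\frac12)$ is minimal at $b_0=1+\sqrt{11/2}<3.35$. Its value there is $-(2b_0-4)e^{b_0}>-2.7\,e^{3.35}>-77$. So for $b\le9/2$, we obtain $vv''-v'^2\ge45-2b^2>0$.

For $b\ge9/2$, we have $b^2-4b-\frac12\ge1$ and $20e^b\ge2b^2$, so $vv''-v'^2>0$ again. ∎
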